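\documentclass[preprint,12pt,numbers]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\bs}{\boldsymbol}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\npool}{n_{\mathrm{pool}}}
\newcommand{\amix}{a_{\mathrm{mix}}}
\newcommand{\rtok}{\rho_{\mathrm{tok}}}

\begin{document}
\begin{frontmatter}

\title{One Readout for All Tokens: A Short Proof of Universal Approximation for SetONet-Key}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
SetONet-Key is a branch--trunk operator network that pools sensor readings into tokens and applies the same readout to every token. Tretiakov, Li, and Kumar proved that, with a suitable fixed sensor set, it approximates any continuous operator on a compact set of inputs. Their proof invokes the DeepONet approximation theorem and then simulates a DeepONet, which requires tagging the tokens so that the shared readout can give each its own bias. We give a direct proof that needs neither the DeepONet theorem nor the simulation. One application of the Stone--Weierstrass theorem yields an approximant in which every branch coefficient is the exponential of a linear combination of sensor values. This is already the form that SetONet-Key computes. The only other ingredient is the density of ordinary neural networks in finite dimensions. The proof gives the full theorem with a single value channel, and it extends to softplus mixing. A short example shows that the statement fails for softmax mixing.
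\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Operator learning approximates maps between function spaces, such as the map from the data of a partial differential equation to its solution. A basic question about an architecture for this task is whether it is \emph{universal}, that is, whether it can approximate every continuous operator uniformly on a compact set of inputs. For DeepONet~\cite{lu}, which pairs coefficients from a branch network with basis functions from a trunk network, the answer is the theorem of Chen and Chen~\cite{chen}.

Tretiakov, Li, and Kumar~\cite{setonet} introduced SetONet-Key, whose branch reads an unordered set of location--value pairs, and proved that it too is universal~\cite[Theorem~1]{setonet}. The obstacle they identify is \emph{weight sharing}. A DeepONet branch is built from units $\sigma(L_k(g)+\theta_k)$, where $L_k(g)$ is a linear combination of sensor values. A SetONet-Key token can compute $L_k(g)$, but all tokens then pass through one readout, which does not know which bias $\theta_k$ to add. Much of their proof is devoted to supplying this information.

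The obstacle comes from taking DeepONet as the intermediate approximant. We use the features $e^{L_k(g)}$ instead. They are closed under multiplication, so the Stone--Weierstrass theorem applies to them directly. They also need no biases, so one readout serves every token.

The contributions of this paper are the following.
\begin{itemize}
\item \textbf{A short proof of the full theorem.}
We derive \cite[Theorem~1]{setonet} from the Stone--Weierstrass theorem and the finite-dimensional density theorem for multilayer perceptrons (MLPs). No operator approximation theorem is assumed.

\item \textbf{A simpler construction.}
One value channel suffices, the query matrix is a multiple of the identity, and the projection across tokens is the identity.

\item \textbf{Softplus and softmax mixing.}
The argument extends to softplus, which is used in the experiments of~\cite{setonet} but is excluded by the hypotheses of the theorem. With softmax, we show that the architecture is not universal.
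\end{itemize}

Section~\ref{sec:related} discusses earlier proofs and the ideas we take from them. Section~\ref{sec:arch} recalls the architecture. Section~\ref{sec:uat} states and proves the theorem, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

The only earlier proof of the theorem that we know of is the original one~\cite[Section~4]{setonet}. It applies the Chen--Chen theorem~\cite{chen,lu} to each output component and stacks the resulting networks. It then perturbs the branch weights until their row sums are pairwise distinct. A second value channel delivers these sums to the readout as tags, and Lagrange polynomials in the tag select the bias and output component of each token. Finally, the ideal subnetworks are replaced by MLPs using~\cite{leshno}. We keep this last step, as well as two devices from that proof: linear forms are stored in the mixing weights, and a scale factor is moved into the Value Net so that small weights suffice.

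Obtaining the density of exponential sums from the Stone--Weierstrass theorem is a classical idea; see Diaconis and Shahshahani~\cite{diaconis} and Cotter~\cite{cotter}, and Hornik, Stinchcombe, and White~\cite{hornik} for the trigonometric analogue. Exact interpolation of finite data by an MLP, which we use for the Key Net, is also classical~\cite[Section~5]{pinkus}.

Similar arguments appear in recent work on operator networks. Ismailov~\cite{ismailov} uses exponentials of continuous linear functionals to generalize the Chen--Chen theorem. He converts each exponential into units with individual biases, recovers point sensors by discretizing measures, and treats the output variable with a partition of unity. Yuan and Xia~\cite[Lemma~A.2]{yuan} prove a DeepONet density result by applying the Stone--Weierstrass theorem to functions of finitely many point evaluations and forming products with functions of the query.

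These density results concern networks without a shared token readout, and we claim no novelty for the density argument itself. Our observation is that the exponential sum should be kept as it is, because SetONet-Key realizes it directly. This removes the Chen--Chen theorem, the stacking, the perturbation, the tags, and the interpolation polynomials from the proof.

\section{SetONet-Key for Operator Learning}
\label{sec:arch}

We recall the architecture of~\cite[Section~3]{setonet} for a scalar input function $g$ observed at sensors $\bs x_1,\dots,\bs x_M$.

\subsection{Branch Network}

A positional encoding gives $\bs e_j=\mathrm{PE}(\bs x_j)\in\R^{d_{\mathrm{PE}}}$. The Key Net $k_{\bs\theta}$ sees only positions, and the Value Net $v_{\bs\theta}$ sees only readings. Their outputs $k_{\bs\theta}(\bs e_j)$ and $v_{\bs\theta}(g(\bs x_j))$ form the rows of $\mathbf K\in\R^{M\times d_k}$ and $\mathbf V\in\R^{M\times d_v}$. Given a learnable query matrix $\mathbf Q\in\R^{\npool\times d_k}$ and a mixing rule $\mathcal A_{\mathrm{key}}$, the scores and pooled tokens are
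\[
\mathbf S=\frac{\mathbf Q\mathbf K^\top}{\sqrt{d_k}}\in\R^{\npool\times M},
\qquad
\mathbf P=\mathcal A_{\mathrm{key}}(\mathbf S)\,\mathbf V\in\R^{\npool\times d_v}.
\]
One readout $\rtok:\R^{d_v}\to\R^{\dout}$ acts on each row of $\mathbf P$. The branch coefficients $\bs b_1,\dots,\bs b_p\in\R^{\dout}$ are the rows of $W\rtok(\mathbf P)$, where $W\in\R^{p\times\npool}$ is learnable.

\subsection{Trunk Network and Output Computation}

The trunk sends a query point $\bs y$ to vectors $\bs t_1(\bs y),\dots,\bs t_p(\bs y)\in\R^{\dout}$. With $\odot$ the entrywise product and $\bs b_0$ a learnable vector, the prediction is
\begin{equation}
\label{eq:output}
\mathcal T_{\bs\theta}(g)(\bs y)=\sum_{k=1}^p\bs b_k\odot\bs t_k(\bs y)+\bs b_0 .
\end{equation}

\section{Universal approximation of SetONet-Key}
\label{sec:uat}

We first approximate the target by a sum $\sum_k e^{L_k(g)}\bs\tau_k(\bs y)$. We then let the $k$-th token compute $L_k(g)$, the readout compute the exponential, and the trunk compute the functions $\bs\tau_k$. Two standard results are used.

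\begin{itemize}
\item \emph{Stone--Weierstrass theorem}~\cite[Theorem~7.32]{rudin}. Let $X$ be a compact metric space. An algebra of continuous real functions on $X$ that contains the constants and separates points is uniformly dense in $C(X)$.

\item \emph{MLP density}~\cite{leshno}, \cite[Theorem~3.1]{pinkus}. Let $\sigma:\R\to\R$ be continuous and not a polynomial. Every continuous map from a compact subset of $\R^d$ to $\R^m$ is a uniform limit of networks $\bs z\mapsto A\,\sigma(B\bs z+\bs c)$, with $\sigma$ applied entrywise.
\end{itemize}

The second result is usually stated for scalar functions on $\R^d$; the form above follows by extending and approximating each coordinate. All MLPs that we construct have this one-hidden-layer form. Since the width is unrestricted, such networks form a vector space. We write $\|\cdot\|_\infty$ for the maximum norm on $\R^{\dout}$ and $\bs 1$ for the all-ones vector.

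\begin{theorem}[Fixed-sensor universality of SetONet-Key \cite{setonet}]
\label{thm:main}
Let $\Omega_x\subset\R^{d_x}$, $\Omega_y\subset\R^{d_y}$, and $\mathcal G\subset C(\Omega_x)$ be nonempty compact sets, and let $\mathcal T:\mathcal G\to C(\Omega_y;\R^{\dout})$ be continuous, both function spaces carrying the uniform norm. Suppose that:
\begin{enumerate}
\item $\mathrm{PE}:\Omega_x\to\R^{d_{\mathrm{PE}}}$ is a continuous injection.

\item For $M$ sensors, $\mathcal A_{\mathrm{key}}(\mathbf S)_{kj}=\alpha_M\,\amix(S_{kj})$, where $\alpha_M>0$ depends only on $M$, and $\amix:\R\to\R$ is continuous and injective on an interval $I$ with $0\in\operatorname{int}\amix(I)$.

\item The maps $k_{\bs\theta}$, $v_{\bs\theta}$, $\rtok$, and the trunk are MLPs sharing a continuous non-polynomial activation $\sigma$.
\end{enumerate}
Given $\varepsilon>0$, one can choose the sizes $M,p,\npool,d_k,d_v$, sensors $\bs x_1,\dots,\bs x_M\in\Omega_x$, and parameters $\bs\theta$ so that
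\[
\sup_{g\in\mathcal G}\,\sup_{\bs y\in\Omega_y}
\bigl\|\mathcal T(g)(\bs y)-\mathcal T_{\bs\theta}(g)(\bs y)\bigr\|_\infty<\varepsilon .
\]
\end{theorem}

\begin{proof}
Let $\varepsilon>0$ be given.

\paragraph{Step 1 (Approximation by an exponential sum)}
On the compact metric space $X=\mathcal G\times\Omega_y\times\{1,\dots,\dout\}$, consider finite sums of the functions
\[
(g,\bs y,\ell)\longmapsto e^{L(g)}\,\bs\tau(\bs y)_\ell ,
\]
where $L$ is a finite linear combination of point evaluations $g\mapsto g(\bs x)$ and $\bs\tau\in C(\Omega_y;\R^{\dout})$. These sums form an algebra, because the product of the functions given by $(L,\bs\tau)$ and $(L',\bs\tau')$ is the one given by $(L+L',\bs\tau\odot\bs\tau')$. Taking $L=0$ gives every continuous function of $(\bs y,\ell)$, and the functions $e^{g(\bs x)}$ distinguish different inputs $g$. Hence the algebra contains the constants and separates points.

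The function $(g,\bs y,\ell)\mapsto\mathcal T(g)(\bs y)_\ell$ is continuous on $X$, since $\mathcal T$ is continuous in the uniform norm. The Stone--Weierstrass theorem therefore gives
\[
\mathcal F(g)(\bs y)=\sum_{k=1}^p e^{L_k(g)}\,\bs\tau_k(\bs y),
\qquad
L_k(g)=\sum_{j=1}^M\xi_{kj}\,g(\bs x_j),
\]
such that
\begin{equation}
\label{eq:sw}
\sup_{g\in\mathcal G}\,\sup_{\bs y\in\Omega_y}
\bigl\|\mathcal T(g)(\bs y)-\mathcal F(g)(\bs y)\bigr\|_\infty<\frac\varepsilon2 .
\end{equation}
Here $\bs x_1,\dots,\bs x_M$ is a nonempty list of distinct points containing all the evaluation points that occur. These are the sensors.

\paragraph{Step 2 (One token per exponent)}
The range of $\amix$ contains a neighborhood of $0$. For a large enough $\lambda>0$, we can thus choose numbers $s_{kj}$ with
\[
\alpha_M\,\amix(s_{kj})=\xi_{kj}/\lambda
\qquad\text{for all }k,j .
\]
There is a Key Net with $k_{\bs\theta}(\bs e_j)=(s_{1j},\dots,s_{pj})$ exactly, for every $j$. Indeed, the $\bs e_j$ are distinct, so by MLP density the restrictions of MLPs to these points form a dense linear subspace of $(\R^p)^M$, and such a subspace is the whole space. Fix this Key Net and set
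\[
\npool=d_k=p,\qquad d_v=1,\qquad \mathbf Q=\sqrt p\,\mathbf I_p,\qquad W=\mathbf I_p,\qquad \bs b_0=\bs 0 .
\]
Then $S_{kj}=s_{kj}$, and \eqref{eq:output} becomes
\begin{equation}
\label{eq:model}
\mathcal T_{\bs\theta}(g)(\bs y)=\sum_{k=1}^p\rtok\bigl(P_k(g)\bigr)\odot\bs t_k(\bs y),
\qquad
P_k(g)=\frac1\lambda\sum_{j=1}^M\xi_{kj}\,v_{\bs\theta}\bigl(g(\bs x_j)\bigr).
\end{equation}

\paragraph{Step 3 (Value Net, readout, and trunk)}
Expression \eqref{eq:model} equals $\mathcal F(g)(\bs y)$ when the Value Net, the readout, and the trunk are replaced by
\[
u\mapsto\lambda u,\qquad s\mapsto e^s\bs 1,\qquad \bs y\mapsto\bigl(\bs\tau_1(\bs y),\dots,\bs\tau_p(\bs y)\bigr).
\]
Since $\mathcal G$ is compact, some $R$ bounds all $|g(\bs x_j)|$ and $|L_k(g)|$ on $\mathcal G$. Take sequences of MLPs converging to these three maps uniformly on $[-R,R]$, on $[-R-1,R+1]$, and on $\Omega_y$, respectively. Along these sequences $P_k\to L_k$ uniformly on $\mathcal G$. In particular, eventually $|P_k|\le R+1$, and then
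\[
\bigl\|\rtok(P_k(g))-e^{L_k(g)}\bs 1\bigr\|_\infty
\le\sup_{|s|\le R+1}\bigl\|\rtok(s)-e^s\bs 1\bigr\|_\infty
+e^{R+1}\bigl|P_k(g)-L_k(g)\bigr| ,
\]
which tends to $0$ uniformly in $g$. Both factors in each term of \eqref{eq:model} thus converge uniformly to bounded limits, so $\mathcal T_{\bs\theta}\to\mathcal F$ uniformly on $\mathcal G\times\Omega_y$. By \eqref{eq:sw}, any member of the sequence within $\varepsilon/2$ of $\mathcal F$ has the required accuracy.
\end{proof}

\paragraph{Remarks}
First, the proof uses only part of assumptions (1) and (2): that $\mathrm{PE}$ is injective and that the range of $\amix$ contains a neighborhood of $0$. It is even enough that this range contain an interval $(0,\delta)$. To see this, allow only nonnegative coefficients in the forms $L$ of Step~1. The sums still form an algebra that contains the constants and separates points, so \eqref{eq:sw} holds with all $\xi_{kj}\ge0$. Because \eqref{eq:sw} is strict and $\mathcal G$ is bounded, it survives adding a small positive number to every $\xi_{kj}$. Steps~2 and~3 then apply as written. This covers softplus, whose range $(0,\infty)$ violates assumption (2), and which is the score transform used on the one-dimensional benchmarks of~\cite{setonet}.

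Second, it is noted in~\cite{setonet} that the construction there does not cover row-wise softmax. In fact the conclusion of Theorem~\ref{thm:main} is false for that mixing rule. Take $\Omega_x=\Omega_y=[0,1]$ and $\dout=1$. Let $\mathcal G$ consist of the constant functions $g_c\equiv c$ with $|c|\le1$, and put
\[
\mathcal T(g_c)(y)=(1-y)\,c+y\,c^2 .
\]
Softmax rows sum to one, so on input $g_c$ every token equals $v_{\bs\theta}(c)$. For any sensors, sizes, and parameters, it follows that $\mathcal T_{\bs\theta}(g_c)(y)=r(c)h(y)+b_0$ for some functions $r$ and $h$. Choose $\mu,\nu$ with $|\mu|+|\nu|=1$ and $\mu h(0)+\nu h(1)=0$. The functional $f\mapsto\mu f(0)+\nu f(1)$ has norm one and takes the same value on all $\mathcal T_{\bs\theta}(g_c)$. On $\mathcal T(g_c)$ it takes the value $\mu c+\nu c^2$, which is $0$ at $c=0$ and has modulus $1$ at one of $c=\pm1$. The uniform error is therefore at least $1/2$. This example does not apply to the attention-pooled variant of~\cite{setonet}, whose values also depend on position.

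Third, like the original result, Theorem~\ref{thm:main} concerns scalar inputs and a sensor set chosen for the given operator and tolerance. It gives no bound on the size of the network and makes no claim about varying layouts.

\section{Summary and Conclusion}
\label{sec:conclusion}

We proved the universal approximation theorem for SetONet-Key without passing through DeepONet. Exponentials of linear sensor combinations, multiplied by functions of the query, span a dense algebra, and the architecture approximates each element of this algebra with one token per term. The readout never has to tell the tokens apart, so one value channel is enough. The same argument handles softplus mixing, whereas softmax mixing fails already on constant inputs. Approximation rates and guarantees for variable sensor layouts would require further arguments.

\end{document}
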